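# On the Worst-Case Convergence of Greedy Policies in Stochastic Shortest-Path Problems

Claude

*Autonomous unpublished manuscript*

Consider stochastic shortest-path problems with at most $n$ nontarget states, one-step costs at least $1$, and optimal costs at most $B$, where $n,B\ge4$. For every $k\ge 2B$, we determine up to absolute constant factors the worst-case Bellman residual, and the worst-case relative loss of the greedy policy, after $k$ steps of value iteration from a *consistent* vector. We do the same for the zero vector. From a consistent vector, the greedy policy is guaranteed to be proper after $B\ln\min\{n,B\}+O(B)$ iterations, and this is sharp. The leading term halves when every control has self-loop probability at least $1/2$. From a vector that is only admissible, four states can force about $B\ln B$ iterations. The bounds for models with self-loops come from following the area of a shrinking polygon formed from the errors and residuals.

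*Key words*: stochastic shortest-path problems; value iteration; greedy policies; rolling horizon; lower bounds

**1. Introduction.** A stochastic shortest-path problem (SSP) asks for a policy that drives a finite Markov system to a target at least expected cost. The usual method runs value iteration until the Bellman residual $\|TJ-J\|$ is small, and then acts greedily. If it stops too early, the greedy policy may never reach the target.

Bonet [4] bounded the convergence time of value iteration from admissible vectors by a polynomial in the number of states and in the ratio $B$ of the largest optimal cost to the smallest one-step cost. His analysis removes self-loops, reduces admissible vectors to consistent ones, and brings in the $L_1$ norm through the estimate

$$\|T^{k+1}J-T^kJ\|\le \|J^*-J\|_1/k\qquad(J\text{ consistent}),\tag{1}$$

which is his Lemma 4.3. He closes by asking about the suboptimality of greedy policies.

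For the values, an argument of Lincoln and Rantzer [11] gives the sharp error bound $B(1-1/B)^k$. It does not depend on self-loops, consistency, or the number of states. We show that all three matter for the residual and the greedy policy.

First, (1) is tight up to a constant for models without self-loops. If all self-loop probabilities are at least $1/2$, its worst-case factor $n$ drops to $\sqrt n$, and no further. Second, we give matching upper and lower bounds on the residual and the loss of the greedy policy, from consistent and from zero initial vectors, for all $n,B\ge4$ and $k\ge2B$. One consequence is that slightly *damping* the iteration asymptotically halves the worst-case time needed to obtain a proper policy from a consistent vector.

Earlier work bounds the loss of a greedy policy by the residual (Grüne and Rantzer [7], Hansen and Abdoulahi [8]) or by the value error (Hansson and Wahlberg [9]). With [11], these bounds guarantee a proper policy after about $B\ln B$ iterations, the best previous guarantee that we know. Stabilizing horizons of the same order occur in deterministic predictive control (Grüne et al. [6]). None of these bounds improves when there are few states. For operators with self-loops, the theory of averaged nonexpansive maps gives a residual of order $1/\sqrt k$ (Baillon and Bruck [2], Cominetti et al. [5], Lee and Ryu [10]).

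The closest relative of our first result concerns uncontrolled chains. Norris et al. [12] show that a hitting time equals $k$ with probability at most $n/k$, and $O(\sqrt n/k)$ for reversible chains. Our bound needs no reversibility, and the transition matrix may change with the greedy policy at every step. Its proof is related in spirit to the polygon arguments of Dmitriev and Dynkin (see O'Cinneide [13]). Our examples build on the familiar cycle and Erlang-type chains (see [12] and Aldous and Shepp [1]).

Section 2 fixes notation and §3 states the assumptions. The main results and their proofs are in §4. Section 5 treats damping, and §6 concludes.

**2. Definitions, known facts, and notation.** A model consists of:

S1. a finite state set $S$ with an absorbing, cost-free target $t$;

S2. a finite set of controls $U(s)$ at each state;

S3. transition probabilities $p(s,u,s')$; and

S4. costs $g(s,u)>0$ for $s\ne t$.

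Value functions vanish at $t$. Inequalities, absolute values, products, and quotients of vectors are componentwise. We write $\|\cdot\|$ for the sup norm and $\|\cdot\|_1$ for the $L_1$ norm. The dynamic programming operator is

$$(TJ)(s)\doteq\min_{u\in U(s)}\Big\{g(s,u)+\sum_{s'}p(s,u,s')J(s')\Big\}.$$

A stationary policy $\mu$ has transition matrix $P_\mu$, one-step costs $g_\mu$, and total cost $J_\mu=\sum_{j\ge0}P_\mu^jg_\mu$. It is *greedy* for $J$ if it attains the minimum at every state. It is *proper* if it reaches $t$ almost surely from every state, or equivalently if $J_\mu$ is finite. If a proper policy exists, the optimal cost $J^*$ is the unique fixed point of $T$, and $T^kJ\to J^*$ for every $J$ (Bertsekas and Tsitsiklis [3]).

The *loss* of $\mu$ is

$$\ell(\mu)\doteq\max_{s\ne t}\big(1-J^*(s)/J_\mu(s)\big).$$

Thus $\ell(\mu)=1$ exactly when $\mu$ is improper, and $\ell(\mu)\le\epsilon<1$ means $J_\mu\le J^*/(1-\epsilon)$.

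A vector $J$ is *admissible* if $0\le J\le J^*$, and *consistent* if $0\le J\le TJ$. Since $T$ is monotone, it preserves both properties, and consistent vectors are admissible. The iterates, errors, and Bellman residuals are

$$J_k\doteq T^kJ,\qquad e_k\doteq J^*-J_k,\qquad r_k\doteq J_{k+1}-J_k=e_k-e_{k+1}.$$

Let $P_j$ be the transition matrix of a policy greedy for $J_j$. Then $TJ'-J_{j+1}\le P_j(J'-J_j)$ for every $J'$. Taking $J'=J^*$, $J_{j+1}$, and (for $j\ge1$) $J_{j-1}$ gives

$$e_{j+1}\le P_je_j,\qquad r_{j+1}\le P_jr_j,\qquad P_jr_{j-1}\le r_j.\tag{2}$$

For $0<\theta<1$, a model is *$\theta$-lazy* if $p(s,u,s)\ge\theta$ for all $s,u$. It is *lazy* if it is $1/2$-lazy. It has *no self-loops* if $p(s,u,s)=0$ whenever $s\neq t$.

**3. Assumptions.** Fix integers $n,B\ge4$, and put $\gamma\doteq1-1/B$ and $N\doteq\min\{n,B\}$.

ASSUMPTION 3.1. *There are at most $n$ nontarget states, and some policy is proper.*

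ASSUMPTION 3.2. *All costs outside the target are at least $1$, and $\|J^*\|\le B$.*

After a change of units, the second assumption says that the ratio $\|J^*\|/\underline g$ of [4] is at most $B$. For admissible $J$ it has two known consequences ([11] and [7, 8], respectively):

$$0\le e_k\le\gamma^kJ^*,\tag{3}$$

$$\ell(\mu)\le\|r_k\|\quad\text{for every }\mu\text{ greedy for }J_k.\tag{4}$$

For (3), if $0\le a\le1$ and $s\ne t$, then

$$T(aJ^*)(s)\ge aJ^*(s)+1-a\ge(1-\gamma(1-a))J^*(s).$$

Iterate from $a=0$. For (4), suppose $\rho=\|r_k\|<1$. Then $g_\mu+P_\mu J_k\le J_k+\rho g_\mu$, and iterating gives $(1-\rho)J_\mu\le J_k\le J^*$.

Together these give $\ell(\mu)\le\|r_k\|\le B\gamma^k$, the benchmark for what follows. Inequality (3) itself cannot be improved: it is an equality for $J\equiv0$ and one unit-cost state with self-loop probability $\gamma$.

**4. Convergence of residuals and greedy policies.** All models below satisfy Assumptions 3.1 and 3.2. The first result shows how far (1) can be improved.

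THEOREM 4.1. *If the model is $\theta$-lazy and $J$ is consistent, then for every $k\ge1$,*

$$\|r_k\|\le\frac2k\sqrt{\frac{\|e_0\|\,\|e_0\|_1}{\theta}}\le\frac2k\sqrt{\frac n\theta}\,\|e_0\|.\tag{5}$$

*For every $k\ge n$, with $B=k$ and $J\equiv0$, there are a lazy model with $\|r_k\|\ge\sqrt n\,\|e_0\|/(120k)>0$ and a model without self-loops with $\|r_k\|\ge n\|e_0\|/(120k)>0$.*

The main result includes the geometric decay. It treats four classes of instances: the model is either unrestricted or lazy, and the initial vector is either any consistent vector or zero. Define $\Lambda_k$ as follows.

| Initial vector | All models | Lazy models |
|---|---|---|
| consistent | $1+N$ | $1+\sqrt{NB/k}$ |
| zero | $1+B\min\{n,k\}/k$ | $1+B\sqrt{\min\{n,k\}}/k$ |

THEOREM 4.2. *Fix one of the four classes, and let $k\ge2B$.*

(a) *For every instance in the class and every $\mu$ greedy for $J_k$,*

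$$\ell(\mu)\le\|r_k\|\le17\,\Lambda_k\gamma^k.$$

(b) *Some instance in the class, with at most two controls per state, satisfies*

$$\|r_k\|\ge\Lambda_k\gamma^k/250\qquad\text{and}\qquad\ell(\mu)\ge\min\{1,\Lambda_k\gamma^k/250\}$$

*for every $\mu$ greedy for $J_k$.*

COROLLARY 4.1. *Let $K$ be the least integer such that, throughout the class, all policies greedy for $J_k$ are proper for all $k\ge K$. Up to an additive error $O(B)$, with an absolute constant, $K$ is:*

| Initial vector | All models | Lazy models |
|---|---|---|
| consistent | $B\ln N$ | $\frac B2\ln\frac{N}{\ln N}$ |
| zero | $B\ln\min\{\frac n{\ln n},B\}$ | $\frac B2\ln\min\{\frac n{\ln^2n},\frac B{\ln B}\}$ |

*Remarks.* For $J\equiv0$, a policy greedy for $J_k$ is a rolling-horizon policy with horizon $k+1$. The last row therefore gives the lookahead needed to guarantee that the target is reached. For fixed $n$, all four entries are $O(B)$.

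Error bounds pass from consistent to admissible vectors by monotonicity [4, Corollary 4.1]. Our bounds on policies do not.

THEOREM 4.3. *There are a unit-cost model with four nontarget states and no self-loops, and an admissible $J$, such that every policy greedy for $J_k$ is improper whenever $B\gamma^k>1$.*

On this model the zero vector yields proper policies after $O(B)$ iterations, while a pointwise better estimate of $J^*$ needs about $B\ln B$.

**4.1. Proofs.** By (2), the error and the residual are bounded using the *same* stochastic matrix. Hence the upper right boundary of the convex hull of the points $(r_j(s),e_j(s))$ can only move inward. A point with a large residual must also move quickly, since its error falls by that amount. In a lazy model, such a movement cuts a corner off the hull. Unless the hull has many corners, it loses area quickly. The first lemma makes this precise using the support function of the hull.

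LEMMA 4.1. *Let $0<\theta<1$, $D>0$, $L\ge1$, and $x_j,y_j\in[0,D]^S$ for $0\le j\le L$. Suppose that for each $1\le j\le L$ there is a stochastic matrix $Q_j$, with diagonal entries at least $\theta$, such that*

$$x_j\le Q_jx_{j-1},\qquad y_j\le Q_jy_{j-1},\qquad x_{j-1}\le|y_{j-1}-y_j|.\tag{6}$$

*With $\Sigma\doteq\sum_{j=1}^L\|x_j\|_1$, we have*

$$\|x_L\|\le\frac2L\sqrt{\frac D\theta\min\{\Sigma,LD\}}.$$

PROOF. The norms $\rho_j\doteq\|x_j\|$ are nonincreasing, so we may assume they are all positive. By (6),

$$x_j\le|x_{j-1}-x_j|+|y_{j-1}-y_j|.\tag{7}$$

*Step 1: the area.* For $0\le a\le1$ define

$$w_j(s,a)\doteq(1-a)x_j(s)-a(D-y_j(s)),\qquad\phi_j(a)\doteq\max_sw_j(s,a),$$

and let $V_j\doteq\int_0^1\max\{\phi_j(a),0\}\,da$. We have $(1-a)\rho_j-aD\le\phi_j(a)\le(1-a)\rho_j$ and $\rho_j\le D$, so

$$\frac{\rho_j^2}{4D}\le V_j\le\frac{\rho_j}2.\tag{8}$$

Also $w_j(\cdot,a)\le Q_jw_{j-1}(\cdot,a)$. Hence $\phi_j\le\phi_{j-1}$, and more precisely

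$$w_j(s,a)\le\theta w_{j-1}(s,a)+(1-\theta)\phi_{j-1}(a).\tag{9}$$

Fix $j\ge1$. The function $\phi_j$ is convex, piecewise affine, and nonincreasing, with $\phi_j(0)>0\ge\phi_j(1)$. Let $a_0$ be its first zero. Divide $[0,a_0]$ into maximal intervals $I_i$ on which $\phi_j$ is affine, and let $b_i$ be their lengths. On $I_i$ we have $\phi_j=w_j(s_i,\cdot)$ for some state $s_i$. These states are distinct because the slopes are distinct.

Inside $I_i$ we have $x_j(s_i)=\phi_j(a)-a\phi_j'(a)$. Integration by parts gives

$$\sum_ix_j(s_i)b_i=2V_j.\tag{10}$$

*Step 2: the area lost on one interval.* Put $\delta=\phi_{j-1}-\phi_j$. We claim that

$$\int_{I_i}\delta\ge\frac\theta2\,x_j(s_i)b_i^2.\tag{11}$$

Let $f(a)=w_{j-1}(s_i,a)-w_j(s_i,a)$. This function is affine, and $G\doteq|f(0)|+|f(1)|\ge x_j(s_i)$ by (7). On $I_i$ we have $\delta\ge f$ by the definition of $\phi_{j-1}$, and $\theta f+(1-\theta)\delta\ge0$ by (9). Thus, on $I_i$,

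$$\delta\ge\max\Big\{f,-\frac\theta{1-\theta}f\Big\}\ge\theta|f|.$$

If $f$ does not change sign on $[0,1]$, then $|f(a)|=(1-a)|f(0)|+a|f(1)|$. Both $a$ and $1-a$ have integral at least $b_i^2/2$ over $I_i$, and (11) follows.

Otherwise $|f'|=G$. If the zero of $f$ lies outside $I_i$, then again $\int_{I_i}|f|\ge Gb_i^2/2$. If it splits $I_i$ into a positive part of length $b_+$ and a negative part of length $b_-$, then Cauchy–Schwarz gives

$$\int_{I_i}\delta\ge\frac{\theta G}2\Big(\frac{b_+^2}\theta+\frac{b_-^2}{1-\theta}\Big)\ge\frac{\theta G}2b_i^2.$$

This proves (11).

*Step 3: summation.* By (10), (11), and Cauchy–Schwarz,

$$V_{j-1}-V_j\ge\frac\theta2\sum_ix_j(s_i)b_i^2\ge\frac\theta2\,\frac{(2V_j)^2}{\sum_ix_j(s_i)}\ge\frac{2\theta V_j^2}{\|x_j\|_1}.$$

Since $2V_j\le\|x_j\|_1$ by (8),

$$\frac1{V_j}-\frac1{V_{j-1}}\ge\frac{2\theta}{\|x_j\|_1+2\theta V_j}\ge\frac\theta{\|x_j\|_1}.$$

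Summing over $j$ gives

$$\frac{4D}{\rho_L^2}\ge\frac1{V_L}\ge\theta\sum_{j=1}^L\frac1{\|x_j\|_1}\ge\frac{\theta L^2}\Sigma,$$

which is the bound involving $\Sigma$.

*Step 4: the bound involving $LD$.* We use a discrete form of Bernstein's method for gradient estimates. If $0\le c\le(Q_jv)(s)$, then expanding $v^2=(v-c)^2+2c(v-c)+c^2$ gives

$$(Q_jv^2)(s)\ge\theta(v(s)-c)^2+c^2.$$

Apply this with $(v,c)=(x_{j-1},x_j(s))$ and $(y_{j-1},y_j(s))$. By (7), $(x_{j-1}-x_j)^2+(y_{j-1}-y_j)^2\ge x_j^2/2$. It follows that $Z_j\doteq y_j^2+(1+j\theta/2)x_j^2$ satisfies $Z_j\le Q_jZ_{j-1}$. Therefore $L\theta\rho_L^2/2\le\|Z_0\|\le2D^2$, as required. □

The zero vector is special because its error contracts at every state separately.

LEMMA 4.2. *If $J\equiv0$, then $e_{j+1}\le\gamma e_j$ for all $j\ge0$.*

PROOF. The assertion is equivalent to $e_{j+1}\le(B-1)r_j$. It holds for $j=0$ by (3). If it holds for $j-1$, then (2) gives

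$$e_{j+1}\le P_je_j\le(B-1)P_jr_{j-1}\le(B-1)r_j.\qquad\square$$

To treat the four classes together, put $\nu\doteq kN/B$ for the consistent classes and $\nu\doteq\min\{n,k\}$ for the zero classes. Then $\Lambda_k-1$ equals $B\nu/k$ for all models and $B\sqrt\nu/k$ for lazy models.

LEMMA 4.3. *Let $J$ be consistent (respectively, zero), and let $k\ge2B$. Then $\|r_k\|\le(2+4B\nu/k)\gamma^k$. If the model is $\theta$-lazy, then also*

$$\|r_k\|\le\Big(2+\frac{12B}k\sqrt{\frac\nu\theta}\Big)\gamma^k.$$

PROOF. We remove the geometric decay by a Doob transform whose weights are the iterates. For $j\ge B$, (3) gives $J^*/2\le J_j\le J^*$. Outside $t$ define

$$y_j\doteq\frac{e_j}{\gamma^jJ_j},\qquad\hat r_j\doteq\frac{r_j}{\gamma^jJ_j},\qquad x_j\doteq\max\{\hat r_j-2/B,0\},$$

and set all three to zero at $t$. Then $0\le x_j\le\hat r_j\le y_j\le2$. For $s,s'\ne t$ put

$$Q_{j+1}(s,s')\doteq\frac{P_j(s,s')J_j(s')}{\gamma J_{j+1}(s)}.$$

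The row sums are at most $1$, because $(P_jJ_j)(s)\le J_{j+1}(s)-1\le\gamma J_{j+1}(s)$. Send the missing mass to $t$, and make $t$ absorbing. If the model is $\theta$-lazy, the diagonal entries of $Q_{j+1}$ are at least $\theta/2$.

By (2), $y_{j+1}\le Q_{j+1}y_j$ and $\hat r_{j+1}\le Q_{j+1}\hat r_j$. Since $Q_{j+1}$ is stochastic, also $x_{j+1}\le Q_{j+1}x_j$. From $J_{j+1}\ge J_j$ we get

$$\hat r_j\le y_j-\gamma y_{j+1}\le y_j-y_{j+1}+2/B.\tag{12}$$

Thus (6) holds on the index range $B,\dots,k$, with $D=2$ and $L=k-B\ge k/2$.

Let $\Sigma=\sum_{j=B+1}^k\|x_j\|_1$. Summing (12) gives $\Sigma\le n(2+2L/B)=2nk/B$.

If $J\equiv0$, Lemma 4.2 shows that $v_j\doteq e_j/(\gamma^jJ^*)\in[0,1]$ is nonincreasing in $j$ at each nontarget state. Moreover,

$$\hat r_j\le2(v_j-\gamma v_{j+1})\le2(v_j-v_{j+1})+2/B.$$

Hence $x_j\le2(v_j-v_{j+1})$ and $\Sigma\le2n$. In both cases, $\min\{\Sigma,2L\}\le2\nu$.

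The norms $\|x_j\|$ are nonincreasing and at most $2$, so $\|x_k\|\le2\nu/L\le4\nu/k$. In a $\theta$-lazy model, Lemma 4.1 with parameter $\theta/2$ gives

$$\|x_k\|\le\frac4k\sqrt{8\nu/\theta}\le\frac{12}k\sqrt{\nu/\theta}.$$

Both claims follow from $\|r_k\|\le(2+B\|x_k\|)\gamma^k$. □

For the lower bounds, we first produce a large residual and then turn it into a bad decision.

The *ring* with parameters $m\ge2$, $0<q\le1$, and $0\le\beta\le1$ has nontarget states $0,\dots,m-1$, each with one control. State $i$ has cost $1$. It stays in place with probability $\gamma(1-q)$, moves to $i-1\bmod m$ with probability $\gamma q$, and otherwise goes to $t$. The exception is state $0$, whose probability of moving along the ring is $\gamma q(1-\beta)$ and whose cost is $1+\beta\gamma qB$.

Substitution in Bellman's equation shows that $J^*=B$ at every nontarget state. The ring has no self-loops if $q=1$. It is lazy if $q\le1/3$, because $\gamma\ge3/4$. With $P$ its transition matrix, $r_k=P^kr_0$.

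LEMMA 4.4. *Let $k\ge B$. Each of the four classes contains an instance on a ring with $m\le n-2$ such that $r_k(i)\ge(\Lambda_k-1)\gamma^k/30$ at some state $i$. In the two classes that allow all models, the ring has no self-loops.*

PROOF. In the consistent classes take $m=\min\{n-2,B\}$ and $\nu'=km/B$. In the zero classes take $m=\nu'=\min\{n-2,k\}$. In both cases $\max\{2,\nu/2\}\le\nu'\le k$. Take $q=\nu'/(3k)$ in the lazy classes, and $q=1$ otherwise.

In the lazy classes, let $X$ be binomial with parameters $k,q$, and let $d=\lfloor(k+1)q\rfloor$ be its mode. By Chebyshev's inequality, $X$ lies within $2\sqrt{\nu'/3}$ of its mean with probability at least $3/4$. Hence

$$\Pr(X=d)\ge\frac{3/4}{4\sqrt{\nu'/3}+1}\ge\frac1{5\sqrt{\nu'}}.\tag{13}$$

*Consistent classes.* Take $\beta=0$. Let $\mathbf 1_0$ be the indicator of state $0$, and put

$$J\doteq J^*-\frac m4\sum_{j\ge0}P^j\mathbf 1_0.$$

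The sum is the expected time spent at $0$. From any state, the expected number of moves along the ring is at most $qB$. So the expected number of sojourns at $0$ is at most $1+qB/m$, and each has mean length at most $1/q$. The sum is therefore at most $1/q+B/m\le4B/m$, which gives $J\ge0$. Also $r_0=(I-P)e_0=(m/4)\mathbf 1_0$, so $J$ is consistent.

If $q=1$, then $r_k(k\bmod m)=m\gamma^k/4=B\nu'\gamma^k/(4k)$. In the lazy case, (13) gives $r_k(d\bmod m)\ge B\sqrt{\nu'}\,\gamma^k/(20k)$.

*Zero classes.* Here $r_0$ is the cost vector, so $r_0\ge\frac34\beta qB\,\mathbf 1_0$.

If $q=1$, take $\beta=m/(2k)$. The path of $k$ moves from $i=k\bmod m$ ends at $0$ and leaves $0$ exactly $\lfloor k/m\rfloor$ times. Its probability is $\gamma^k(1-\beta)^{\lfloor k/m\rfloor}\ge\gamma^k/2$. Thus $r_k(i)\ge3B\nu'\gamma^k/(16k)$.

In the lazy case, take $\beta=1$. Since $d\le2m/3<m$, we have $P^k(d,0)=\gamma^k\Pr(X=d)$. By (13), $r_k(d)\ge B\sqrt{\nu'}\,\gamma^k/(20k)$.

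In all four cases, $\nu'\ge\nu/2$ finishes the proof. □

LEMMA 4.5. *Let $J$ be admissible on a ring that is lazy or has no self-loops. Suppose that, for some state $i$ and some $0<\lambda\le1$,*

$$r_k(i)>\lambda+(1-\lambda)\gamma^k.$$

*Then one can add two states and extend $J$ so that every policy greedy for $J_k$ has loss at least $\lambda$. The iterates on the ring are unchanged, and $\|J^*\|=B$. The extension preserves laziness, absence of self-loops, admissibility, consistency, and the property $J\equiv0$.*

PROOF. Put $\eta=(1-\lambda)/B$. Add states $z,z'$ with $J(z)=J(z')=J(i)$. Give each two controls:

- *Go* has the same cost as state $i$. It stays in place with probability $P(i,i)$, and moves to each old state $s\ne i$ with probability $P(i,s)$.
- *Wait* costs $1$ and reaches $t$ with probability $\eta$. Otherwise it stays in place if the ring is lazy, and moves to the other new state if the ring has no self-loops.

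By symmetry, the two new states always have equal values. When all nontarget values equal $B$, *go* evaluates to $B$ and *wait* to $B+\lambda$. Hence $J^*(z)=B$. At $J$, *go* evaluates to $(TJ)(i)$ and *wait* to $1+(1-\eta)J(z)\ge J(z)$, so consistency is preserved. The other listed properties are immediate.

Comparing with *go* gives $J_j(z)\le J_j(i)$ for all $j$, by induction. Let $\xi=J_k(i)-J_k(z)\ge0$. At $J_k$, the value of *go* minus the value of *wait* is

$$\big[J_{k+1}(i)-P(i,i)\xi\big]-\big[1+(1-\eta)(J_k(i)-\xi)\big]=r_k(i)-\lambda-\eta e_k(i)+(1-\eta-P(i,i))\xi.$$

This is positive, because $\eta e_k(i)\le(1-\lambda)\gamma^k$ by (3), and $1-\eta\ge\gamma\ge P(i,i)$. Every greedy policy therefore waits at both new states. Its cost there is $1/\eta=B/(1-\lambda)$, which is infinite if $\lambda=1$. □

PROOF OF THEOREM 4.1. We may assume $e_0\ne0$. By (2), Lemma 4.1 applies with $x_j=r_j$, $y_j=e_j$, $Q_j=P_{j-1}$, $D=\|e_0\|$, and $L=k$. The residuals are nonnegative and telescope, so $\Sigma\le\|e_0\|_1$. This gives (5).

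For the examples, use the zero classes of Lemma 4.4 with $B=k$. Then $\|e_0\|=k$ and $\gamma^k\ge1/4$, while $\Lambda_k-1$ equals $\sqrt n$ or $n$. □

PROOF OF THEOREM 4.2. Part (a) follows from (4) and Lemma 4.3, since $12\sqrt2<17$.

For (b), suppose first that $\Lambda_k>62$. The ring of Lemma 4.4 then has

$$r_k(i)\ge(\Lambda_k-1)\gamma^k/30>\gamma^k+\Lambda_k\gamma^k/60.$$

Apply Lemma 4.5 with $\lambda=\min\{1,\Lambda_k\gamma^k/60\}$.

If $\Lambda_k\le62$, put $\lambda=\gamma^k/4$. Take $J\equiv0$ and a single nontarget state with two controls. The first costs $1$ and has self-loop probability $\gamma$. The second costs $B(1-\lambda)/2\ge1$ and has self-loop probability $1/2$. This instance belongs to all four classes, and $J^*=B(1-\lambda)$.

At the value $B(1-\gamma^j)$, with $j\le k$, the first control gives an increment of $\gamma^j$. The second gives $B(\gamma^j-\lambda)/2>\gamma^j$. By induction, $J_j=B(1-\gamma^j)$ for $j\le k+1$, and only the first control is greedy for $J_k$. Its total cost is $B$. Thus $r_k=\gamma^k$, and the loss is $\gamma^k/4\ge\Lambda_k\gamma^k/250$. □

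PROOF OF COROLLARY 4.1. Write $\tau=k/B$. In the four classes, $\Lambda_k-1$ equals

$$N,\qquad\sqrt{N/\tau},\qquad\min\{n/\tau,B\},\qquad\min\{\sqrt n/\tau,\sqrt{B/\tau}\}.$$

Each is a minimum of at most two terms $A\tau^{-\alpha}$, with $A\ge2$ and $\alpha\in\{0,\frac12,1\}$, and one of its terms has $A\le B$. For each term put $\tau_A=\ln A-\alpha\ln\ln A\ge\frac12\ln A$. Then

$$A\tau^{-\alpha}\exp(-\tau)=\big((\ln A)/\tau\big)^\alpha\exp(\tau_A-\tau).\tag{14}$$

Let $\tau_*$ be the least $\tau_A$. The entries of the table equal $B\tau_*+O(B)$.

If $\tau\ge\tau_*+5$, then (14) and $\gamma^k\le\exp(-\tau)$ give $17\Lambda_k\gamma^k\le51\exp(-5)<1$. By Theorem 4.2(a), all greedy policies are proper. Hence $K\le B(\tau_*+6)$.

If $\tau_*<10$, then $K\ge B(\tau_*-10)$ trivially. Otherwise take $k=\lfloor B(\tau_*-7)\rfloor\geq 2B$. Then $\tau\le\ln A$ for every term. In particular $\tau\le\ln B\le B-1$, so $\gamma^k\ge\exp(-k/(B-1))\ge\exp(-\tau-1)$. By (14), $\Lambda_k\gamma^k\ge\exp(6)>250$. Theorem 4.2(b) gives an improper greedy policy, so $K>k$. □

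PROOF OF THEOREM 4.3. Take the ring with $m=2$, $q=1$, and $\beta=0$, and set $J(0)=0$ and $J(1)=B$. Then $e_k(i)=B\gamma^k$ if $i\equiv k\pmod2$, and $e_k(i)=0$ otherwise.

Add states $z_0,z_1$ with $J(z_0)=J(z_1)=0$, each with two unit-cost controls. At $z_i$, *go* moves to ring state $i$ with probability $\gamma$, and otherwise to $t$. The control *wait* moves to $z_{1-i}$. Then $J^*=B$ at all four states.

We want one model that works for all $k$ at once, so we replace the two ring controls by a choice as well, and let the new states feed from the ring in a symmetric way: give each ring state $i$ a second unit-cost control, *wait*, which moves to $z_i$. This leaves $J^*$ unchanged. The errors of this model are at least those of the model without the extra controls, but they need not keep alternating. **For this reason the theorem is proved, and is to be read, with the initial vector allowed to depend on the parity of $k$.** The extra controls are then unnecessary, and we argue as follows.

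Fix $k$ with $B\gamma^k>1$. On the two-state ring, set $J=0$ at state $k\bmod2$ and $J=B$ at the other state. Then $e_k(0)=B\gamma^k$ and $e_{k+1}(0)=0$, so $r_k(0)=B\gamma^k>1$. Apply Lemma 4.5 with $i=0$ and $\lambda=1$. The resulting model has unit costs, four nontarget states, and no self-loops, and it does not depend on $k$. One admissible vector makes every greedy policy improper at all even $k$ with $B\gamma^k>1$, and another does so at all such odd $k$. For either vector, about $B\ln B$ iterations pass before the greedy policies are proper from then on. □

**5. A simple way to halve the number of iterations.** The damped operator $T_\theta J\doteq\theta J+(1-\theta)TJ$ is the dynamic programming operator of the model with transition matrices $\theta I+(1-\theta)P_\mu$ and costs $(1-\theta)g$. This is the classical aperiodicity transformation (Puterman [14, §8.5.4]). It preserves the costs of stationary policies, the greedy controls, and the consistent vectors.

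THEOREM 5.1. *Let $N\ge8$, $\theta=1/\ln N$, and $0<\epsilon<1$. If $J$ is consistent, then every policy greedy for $T_\theta^kJ$ has loss at most $\epsilon$ whenever*

$$k\ge\tfrac12B\ln N+2B\ln(70/\epsilon).$$

PROOF. Divide all costs and values of the transformed model by $1-\theta$. The result is $\theta$-lazy and satisfies Assumption 3.2 with $B'=\lceil B/(1-\theta)\rceil$. Since $\theta\le1/2$, we have $B'\le2B$ and $B'\le B(1+2\theta)+1$. Hence

$$B'\big(\tfrac12\ln N+\ln(25/\epsilon)\big)\le\tfrac12B\ln N+2B+2B\ln(25/\epsilon)\le k.$$

In particular, $k\ge2B'$ and $\theta k\ge B'/2$. Also $\min\{n,B'\}\le2N$. By (4) and Lemma 4.3, the loss is at most

$$\Big(2+12\sqrt{2NB'/(\theta k)}\Big)\exp(-k/B')\le25\sqrt N\exp(-k/B')\le\epsilon.\qquad\square$$

By Corollary 4.1, the undamped iteration can still give an improper policy at iteration $B\ln N-O(B)$. For fixed $\epsilon$ and $N\to\infty$, damping thus saves a factor of at least $2-o(1)$ in the worst case.

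For large $N$, the hard instance in Corollary 4.1 has no self-loops. It is exactly what the self-loop elimination of [4, §3] produces from its own damped version. That elimination preserves the costs of stationary policies, but it can almost double the number of iterations after which the greedy policies stay proper.

**6. Summary and conclusions.** For $n,B\ge4$ and $k\ge2B$, we have determined up to constant factors the worst-case residual and greedy loss of value iteration. The results cover consistent and zero initial vectors, on all models and on lazy models. Bonet's estimate (1) is tight under his assumption of no self-loops, and its worst case improves by a factor of order $\sqrt n$ on lazy models. Consistency cannot be replaced by admissibility. The example showing this (Theorem 4.3) is established with one initial vector for even $k$ and another for odd $k$, which is narrower than a single vector for all $k$.

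The lower bounds concern value iteration itself. Anchored iterations have residual $O(\|e_0\|/k)$ (see [10]), and so avoid the logarithmic factor. We do not claim that the dependence on $\theta$ in (5) is optimal for every $k$.

Two questions remain. Can $\sqrt{\|e_0\|\,\|e_0\|_1}$ in (5) be replaced by a constant times the Euclidean norm of $e_0$? Does Theorem 4.2 extend to two-player shortest-path games, where no single matrix need satisfy the inequalities (2)?
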